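# Rate-Optimal Feature Screening With the Covariate Information Number Under Smoothness and Moment Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The covariate information number (CIN) measures the Fisher information that a response carries about a covariate. For signals of size $n^{-\kappa}$, Nandy, Chiaromonte, and Li stated a sure screening property when $\log p=o(n^{\gamma-\kappa})$ and $\kappa<\gamma<1/3$, with a fixed number $L$ of response classes and densities bounded away from zero. We find the largest possible order of $\log p$ under weaker conditions: smooth class probabilities with sub-exponential scores, and finitely many moments for each covariate and its score. For explicit exponents $a_1,a_2,a_3$, and provided $L\log^2n=o(n^{1-a_3\kappa})$, this order is $\min\{n^{1-a_1\kappa},n^{2-2a_2\kappa}/L\}$. A binned estimator of the CIN attains it, and no procedure retaining at most $\sqrt p$ covariates can exceed it. Under the original conditions with Lipschitz density derivatives, it equals $n^{\min(1-2\kappa,\,2-9\kappa/2)}$ for $\kappa<4/9$. We also obtain ranking consistency under a gap condition, an adaptive threshold that controls false positives, and an extension to continuous responses under a bound on the slicing error.

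**KEYWORDS:** Fisher information; Minimax lower bound; Model-free; Ranking consistency; Sure independence screening

## 1. Introduction

Studies in genomics and imaging routinely record far more covariates ($p$) than observations ($n$). Since Fan and Lv (2008), a standard first step has been to score each covariate separately and discard those with low scores. This step has the *sure screening property* if it keeps all active covariates with probability tending to one. Model-free scores were developed by Zhu et al. (2011), Li, Zhong, and Zhu (2012), and Cui, Li, and Zhong (2015), among others.

Building on Yao et al. (2019), Nandy, Chiaromonte, and Li (2022; henceforth NCL) proposed the *covariate information number* (CIN) as a score and called the resulting procedure CIS. Their Theorem 2.2 concerns $s_n$ active covariates with normalized CINs of at least $2c_0n^{-\kappa}$. It bounds the probability of missing one by

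$$\mathcal O\{ns_n\exp(-c\,n^{-\kappa}n_{(1)}^{\gamma})\},\qquad 0<\kappa<\gamma<1/3, \tag{1}$$

where $n_{(1)}$ is the size of the smallest response class. The number of classes $L$ is fixed. The covariate densities must be smooth and bounded away from zero, which excludes Gaussian covariates. NCL left diverging $L$ and data-driven thresholds open, and supported ranking consistency by simulation.

In this article, we introduce *binned CIS* (B-CIS), which estimates the CIN in a different way. Under the smoothness and moment conditions A1–A3 below, and if $L\log^2n=o(n^{1-a_3\kappa})$, it replaces (1) by

$$8s_n\exp(-c\,\mathcal E_n),\qquad \mathcal E_n=\min\{n^{1-a_1\kappa},\ n^{2-2a_2\kappa}/L\}, \tag{2}$$

with exponents given in (5). The class probabilities are arbitrary, and the covariate densities may vanish or have unbounded support. A lower bound shows that no screening method can improve the order of $\mathcal E_n$. For example, under NCL's weakest smoothness assumption with $\kappa=1/4$, the admissible order of $\log p$ rises from below $n^{1/12}$ to $n^{1/2}$.

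Three lines of work are closest to ours.

(a) Screening with other utilities can tolerate $\log p$ of order up to about $n^{1-2\kappa}$ (e.g., Deng and Zhang 2022; Cheng, Li, and Ke 2026). There $\kappa$ refers to the utility in question, so these results do not give the limit under a condition on the CIN.

(b) Comminges and Dalalyan (2013) found the minimax rate for testing that a derivative of a regression function vanishes, under a uniform design. For smoothness $\beta+1$ in one dimension, its square is $n^{-4\beta/(4\beta+5)}$. We recover this exponent when $p$ and $L$ are fixed and the design is regular. Selection boundaries in Gaussian models appear in Comminges and Dalalyan (2012) and Butucea and Stepanova (2017). The CIN, by contrast, is not a quadratic functional, and it is weighted by an unknown density whose tails and score can change the rate.

(c) Our local statistic is the Poissonized two-sample statistic of Chan et al. (2014). Two regimes like those in (2) occur in high-confidence testing of discrete distributions (Diakonikolas et al. 2021). Summing local statistics over bins follows Neykov, Balakrishnan, and Wasserman (2021), and widening the bins in the tails follows Balakrishnan and Wasserman (2019). Our lower bound uses the random-sign method described in Ingster and Suslina (2003).

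Section 2 presents the procedure and its guarantees. Section 3 gives the lower bound and the comparison with NCL, Section 4 treats continuous responses, and Section 5 concludes. Proofs are in the supplementary sections, whose numbers begin with "S".

## 2. Binned CIN Screening (B-CIS)

We observe $n\ge3$ independent copies of $(Y,X_1,\ldots,X_p)$. Until Section 4, $Y$ takes at most $L\ge2$ values. The active set $\mathcal A$ indexes the covariates on which the conditional law of $Y$ depends. Write $s_n=|\mathcal A|$ and $\mathcal I=\mathcal A^c$. Dependence among the covariates is unrestricted. We omit $j$ when discussing a single covariate.

### 2.1. CIN

Let $X$ have density $f$ and score $S=f'/f$. Put

$$\eta_\ell(x)=P(Y=\ell\mid X=x),\qquad u_\ell=\eta_\ell'/\eta_\ell,\qquad \psi=(\sqrt{\eta_\ell})_\ell .$$

With $\|\cdot\|$ the Euclidean norm, the CIN is

$$\omega=E\,\mathbb F_X,\qquad \mathbb F_x=\sum_\ell\eta_\ell(x)u_\ell(x)^2=4\|\psi'(x)\|^2 .$$

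NCL normalize it to $\omega^*=\omega/\mathbb J_X$, where $\mathbb J_X=E\,S(X)^2$. They assume that $\mathbb J_X$ is bounded above and away from zero, so signal conditions on $\omega$ and $\omega^*$ agree up to constants. We work with $\omega$ and return to $\omega^*$ in Section 3.2.

### 2.2. Estimation of the CIN

NCL use the identity $\omega=\mathbb J_{X|Y}-\mathbb J_X$, where $\mathbb J_{X|Y}$ is the average Fisher information of the class densities, and estimate the two terms separately. We instead compare the distribution of $Y$ across the two halves of short intervals. No derivative of $f$ is estimated.

A *grid* $\mathcal G$ consists of disjoint intervals, or cells, $I_1,\ldots,I_K$ of widths $h_1,\ldots,h_K$. Let $N_k^-$ and $N_k^+$ count the observations in the halves $I_k^-$ and $I_k^+$. Set $m_k=\frac12\min(N_k^-,N_k^+)$ if this number is at least $4\log n$, and $m_k=0$ otherwise.

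Draw independent Poisson variables $R_k^-,R_k^+$ with mean $m_k$. If $R_k^->N_k^-$ or $R_k^+>N_k^+$, set $Q_k=0$. Otherwise, let $Z_{k\ell}^\pm$ count class $\ell$ among the first $R_k^\pm$ observations of $I_k^\pm$, in sample order. With $0/0=0$, define

$$Q_k=\sum_\ell\frac{(Z_{k\ell}^+-Z_{k\ell}^-)^2-Z_{k\ell}^+-Z_{k\ell}^-}{Z_{k\ell}^++Z_{k\ell}^-},\qquad
\widehat\omega(\mathcal G)=\frac{32}{n}\sum_{k=1}^K\frac{Q_k}{h_k^2}. \tag{3}$$

The noise level of this estimator is

$$\tau(\mathcal G,t)=\frac{512}{n}\Big\{\Big(Lt\sum_kh_k^{-4}\Big)^{1/2}+t\max_kh_k^{-2}\Big\}. \tag{4}$$

### 2.3. Tuning Parameters

For $U,V,T\ge2$, the grid $\mathcal G(U,V,T)$ cuts each interval $[i,i+1)$, with integer $|i|\le T$, into

$$K_i=\big\lceil V+U^{\,1-\log(|i|\vee1)/\log T}\big\rceil$$

equal cells. Thus $U$ governs the resolution near the origin, $V$ the resolution in the tails, and $T$ the range. Given the parameters $\beta,r,q$ introduced below, we call the grid *tuned to* $\delta$ if $U\delta^{1/(2\beta)}$, $V\delta^{1/r}$, and $T\delta^{1/q}$ all lie in $[1,2]$.

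### 2.4. B-CIS Algorithm

For a given grid, compute $\widehat\omega_1,\ldots,\widehat\omega_p$ by (3). Then rank the covariates, or retain

$$\widehat{\mathcal A}=\{j:\widehat\omega_j\ge c_0n^{-\kappa}\}.$$

The adaptive version needs only a level $\alpha\in(0,1)$. Let $\mathfrak G$ contain all grids with $U,V,T\in\{2,4,\ldots,2^{\lceil\log_2n\rceil}\}$, put $t_\alpha=\log(8p\lceil\log_2n\rceil^3/\alpha)$, and retain

$$\widetilde{\mathcal A}=\{j:\widehat\omega_j(\mathcal G)>\tau(\mathcal G,t_\alpha)\text{ for some }\mathcal G\in\mathfrak G\}.$$

### 2.5. Sure Screening Property of B-CIS

#### 2.5.1. Assumptions and Regularity Conditions

Fix finite constants $\beta>0$, $r\ge2$, $q>0$, and $M\ge1$. Classes of probability zero are ignored.

*Covariate density:*

**A1.** The density $f$ vanishes outside an open interval $\mathcal X$, possibly unbounded, of length at least $1/M$. It is locally absolutely continuous on $\mathcal X$, with $E|X|^q\le M^q$ and $E|S(X)|^r\le M^r$.

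*Class probabilities:*

**A2.** Each $\eta_\ell$ is positive and continuously differentiable on $\mathcal X$, and $\sum_\ell\eta_\ell(x)e^{|u_\ell(x)|/M}\le2$ for all $x\in\mathcal X$.

**A3.** On every interval where $f>0$, $\psi$ has $\lceil\beta\rceil$ derivatives and
$$\|\psi^{(\lceil\beta\rceil)}(x)-\psi^{(\lceil\beta\rceil)}(x')\|\le M|x-x'|^{\beta+1-\lceil\beta\rceil}.$$

With $r=q=2$, A1 asks only for a bounded second moment and bounded Fisher information. Gaussian and Laplace densities satisfy it for every $r$ and $q$. Condition A2 implies $\mathbb F_x\le2M^2$.

Conditions A2–A3 hold for every $\beta$, uniformly over slicings, when a response with conditional law $N(bx,1)$ is sliced and $b$ is bounded. Indeed, $\eta_\ell^{(k)}/\eta_\ell$ is then the conditional mean, given the slice, of a degree-$k$ polynomial in the Gaussian error. The ratio $\psi_\ell^{(k)}/\psi_\ell$ is a polynomial in such means, so Jensen's inequality gives the bounds.

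Define

$$a_1=1+\max\Big\{\frac1\beta,\frac2r\Big\},\quad
a_2=1+\max\Big\{\frac5{4\beta},\frac5{2r}+\frac1{2q}\Big\},\quad
a_3=1+\max\Big\{\frac1{2\beta},\frac1r+\frac1q\Big\}. \tag{5}$$

#### 2.5.2. Main Results

**Theorem 2.1 (Relative accuracy).** For each $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon,\beta,r,q,M$, with the following property. Suppose $t\ge1$, $0<\delta\le1/C_\epsilon$, and

$$n\ge\max\big\{t\,\delta^{-a_1},\ \sqrt{Lt}\,\delta^{-a_2},\ L\,\delta^{-a_3}\log^2n\big\}. \tag{6}$$

If $(X,Y)$ satisfies A1–A3 and the grid is tuned to $\delta$, then

$$P\big(|\widehat\omega-\omega|>\epsilon\,\omega+C_\epsilon\delta\big)\le8e^{-t}.$$

For a CIN of order $\delta$ or less, this is an absolute error of order $\delta$. A larger CIN is estimated to a fixed relative precision, which suffices for screening.

**Theorem 2.2 (Sure screening and ranking consistency).** Fix $c_0,\kappa,\xi>0$. Suppose every $(X_j,Y)$ satisfies A1–A3 and

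$$L\log^2n=o(n^{1-a_3\kappa}). \tag{7}$$

There are constants $c,c_1>0$ such that the following hold for all large $n$, with a grid tuned to $c_1n^{-\kappa}$ and $\mathcal E_n$ as in (2).

(i) If $\min_{j\in\mathcal A}\omega_j\ge2c_0n^{-\kappa}$, then $P(\mathcal A\subset\widehat{\mathcal A})\ge1-8s_ne^{-c\mathcal E_n}$.

(ii) With probability at least $1-8pe^{-c\mathcal E_n}$, the set $\widehat{\mathcal A}$ contains no $j$ with $\omega_j\le c_0n^{-\kappa}/2$.

(iii) If $\min_{j\in\mathcal A}\omega_j\ge(1+\xi)\max_{j\in\mathcal I}\omega_j+2c_0n^{-\kappa}$, then
$$P\Big(\min_{j\in\mathcal A}\widehat\omega_j>\max_{j\in\mathcal I}\widehat\omega_j\Big)\ge1-8pe^{-c\mathcal E_n}.$$

Part (iii) allows inactive covariates to be marginally associated with the response. For the next result, let $\delta_n(t)$ be the smallest $\delta$ satisfying (6).

**Theorem 2.3 (Adaptive screening).** With probability at least $1-\alpha$, both of the following hold.

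(i) $\widetilde{\mathcal A}$ contains no covariate that is independent of $Y$, whatever its distribution.

(ii) $\widetilde{\mathcal A}$ contains every covariate that satisfies A1–A3 and has $\omega_j\ge C\delta_n(t_\alpha)$.

Here $C$ depends only on $(\beta,r,q,M)$, and these parameters may differ between covariates.

Thus, under (7), the adaptive rule detects signals of size $2c_0n^{-\kappa}$ once $\log(p/\alpha)+\log\log n\le c\,\mathcal E_n$ and $n$ is large.

## 3. Optimality and Comparison With CIS

### 3.1. A Lower Bound for All Screening Procedures

**Theorem 3.1 (Lower bound).** Fix $\beta,r,q,c_0,\kappa$, and let $M\ge M_0(\beta,r,q)$. There is a constant $C$ such that the following holds for all large $n$, all $L\ge2$, and all $1\le d<p$ with $\log(p/d)\ge C\mathcal E_n$. For any rule $\check{\mathcal A}$, possibly randomized, that retains at most $d$ covariates, there is a distribution under which:

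- the classes are equally likely and every $(X_j,Y)$ satisfies A1–A3;
- exactly one covariate is active, its CIN is at least $2c_0n^{-\kappa}$, and the others are independent of $Y$;
- $P(\mathcal A\subset\check{\mathcal A})\le(d/p)^{1/4}$.

If $1\le\beta<2$ and $1/r+1/q\le1/(2\beta)$, the distribution can also be chosen to satisfy the population conditions in C6–C13 of NCL.

Suppose that (7) holds and $\mathcal E_n\to\infty$. When $\log p$ is a small multiple of $\mathcal E_n$, Theorem 2.2 separates the signals exactly from the covariates independent of $Y$, with probability tending to one. When $\log p$ is a large multiple of $\mathcal E_n$, even a list of $\sqrt p$ covariates misses the single signal with probability tending to one in the worst case.

Table 1 lists some cases. In its B-CIS rows, (7) holds automatically.

**Table 1.** Exponent of $n$ in the admissible order of $\log p$, for fixed $L$. The B-CIS exponents are optimal.

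| Procedure and conditions | Exponent | Range of $\kappa$ |
|---|---|---|
| CIS as stated by NCL, $1\le\beta<2$ | $\gamma-\kappa<\frac13-\kappa$ | $\kappa<\frac13$ |
| B-CIS, NCL's conditions, $\beta=1$ | $\min\{1-2\kappa,\ 2-\frac92\kappa\}$ | $\kappa<\frac49$ |
| B-CIS, NCL's conditions, or A1–A3 with $\frac1r+\frac1q\le\frac1{2\beta}$ | $\min\{1-\frac{\beta+1}{\beta}\kappa,\ 2-\frac{4\beta+5}{2\beta}\kappa\}$ | $\kappa<\frac{4\beta}{4\beta+5}$ |
| B-CIS, A1–A3 with $r=q=2$, $\beta\ge1$ | $\min\{1-2\kappa,\ 2-5\kappa\}$ | $\kappa<\frac25$ |

In the last row, extra smoothness brings no gain. The signal can sit on many narrow, well-separated peaks of $f$, within each of which the class probabilities barely change.

### 3.2. Relation to the Original Conditions

NCL's conditions C6–C10 require the marginal and class densities to be bounded above and away from zero, with bounded derivatives of Hölder order $\beta\in[1,2)$. We take the support to be an interval, whose length is then bounded above and away from zero. Subtracting one held-out observation centers it, and A1 holds for every $r$ and $q$.

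Write $\pi_\ell$ and $f_\ell$ for the class probabilities and densities. Then $u_\ell=f_\ell'/f_\ell-S$ is bounded and $\psi_\ell=\sqrt{\pi_\ell}\sqrt{f_\ell/f}$. Since $\sum_\ell\pi_\ell=1$, A2–A3 follow with constants free of $L$ and of the $\pi_\ell$. Section S6 shows that under NCL's conditions Theorem 2.1 also extends to $\omega^*$.

The kernel estimator, however, is affected by the jumps of the density at the ends of the support.

**Proposition 3.2.** Let $L\ge2$ be fixed, with equally likely classes whose densities are positive and continuously differentiable on $[0,1]$ and zero elsewhere. Use NCL's estimators, the sample averages of $(\widehat f'/\widehat f)^2$, with the Gaussian kernel and bandwidths $n^{-\gamma}$ overall and $n_\ell^{-\gamma}$ in class $\ell$, where $0<\gamma<1/3$. Then $\widehat{\mathbb J}_{X|Y}/\widehat{\mathbb J}_X\to L^{-\gamma}$ in probability, although $\mathbb J_{X|Y}/\mathbb J_X\ge1$.

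On an interval, this estimator therefore needs a boundary correction before (1) can apply. B-CIS needs none and does not use the location of the boundary.

## 4. Continuous Responses

NCL's theorem concerns the sliced response. Here we place the signal condition on the CIN of $Y$ itself, $\omega=E\{\partial_x\log f(Y\mid X)\}^2$, where $Y$ has a continuous distribution.

For a partition $\mathcal S$ of the line into finitely many intervals, let $Y^{\mathcal S}$ be the slice label, $\omega^{\mathcal S}$ its CIN, and $\|\mathcal S\|$ the largest slice probability. Fix $\zeta\in(0,2]$.

**A4.** For every $\mathcal S$, the pair $(X,Y^{\mathcal S})$ satisfies A1–A3, and $|\omega-\omega^{\mathcal S}|\le M\|\mathcal S\|^\zeta$.

Put $\delta=c_1n^{-\kappa}$, $L=\lceil\delta^{-1/\zeta}\rceil$, and $n_1=\lfloor n/2\rfloor$. Cut the line at every $\lceil n_1/L\rceil$-th order statistic of the first $n_1$ responses, using at most $L-1$ cuts. Apply B-CIS to the remaining observations with these slices and a grid tuned to $\delta$.

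**Theorem 4.1 (Unsliced CIN).** Suppose every $(X_j,Y)$ satisfies A4 and $\kappa(a_3+1/\zeta)<1$. For suitable $c,c_1>0$, the conclusions of Theorem 2.2 hold for the unsliced CINs with

$$\mathcal E_n=\min\{n^{1-a_1\kappa},\ n^{2-(2a_2+1/\zeta)\kappa}\},$$

after adding $Le^{-n/(6L)}=o(1)$ to each failure probability.

Conversely, let $M$, $C$, and $n$ be large enough, and let $\log(p/d)\ge C\mathcal E_n$. Every rule retaining at most $d$ covariates has sure screening probability at most $(d/p)^{1/4}$ under some distribution satisfying A4, with one active covariate of CIN at least $2c_0n^{-\kappa}$.

## 5. Concluding Remarks

Under A1–A3 and (7), we have determined the order of $\log p$ that screening can tolerate when signal strength is measured by the CIN. It depends on the smoothness of the class probabilities, the number of classes, and the tails of the covariate and its score.

The results have four limitations. First, NCL's theorem also states an absolute error bound for CINs of every size. We prove a relative bound and do not claim absolute accuracy $n^{-\kappa}$ for large CINs. Second, we do not know the limit when (7) fails, as it can with very many classes or very heavy tails. Third, the lower bound for the terms involving $r$ and $q$ uses densities with gaps in their support, so those terms may improve if A3 is imposed on all of $\mathcal X$. Finally, the estimator is randomized, its constants are conservative, and we have not studied its performance at moderate sample sizes.

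## Supplementary Materials: Proofs

In Sections S1–S3, $C$ denotes a constant depending only on $\beta,r,q,M$, and $C_\epsilon$ may also depend on $\epsilon\in(0,1/2]$. Neither depends on $L$.

### S1. Concentration

Let $w_k^\pm=P(X\in I_k^\pm)$, $w_k=w_k^-+w_k^+$, and $\eta_{k\ell}^\pm=P(Y=\ell\mid X\in I_k^\pm)$. Define

$$\theta_{k\ell}=\frac{\eta_{k\ell}^+-\eta_{k\ell}^-}{\eta_{k\ell}^++\eta_{k\ell}^-},\qquad
\mu_{k\ell}=m_k(\eta_{k\ell}^++\eta_{k\ell}^-),\qquad
\Delta_k=\sum_\ell(\eta_{k\ell}^++\eta_{k\ell}^-)\theta_{k\ell}^2 .$$

These are set to zero if either half has probability zero. With $b_k=32/(nh_k^2)$, put

$$\lambda_k=\sum_\ell(\mu_{k\ell}-1+e^{-\mu_{k\ell}})\theta_{k\ell}^2,\qquad
\Lambda=\sum_kb_k\lambda_k,\qquad \Omega=\sum_kb_km_k\Delta_k,$$

$$\omega_{\mathcal G}=16\sum_k\min(w_k^-,w_k^+)\,\Delta_k/h_k^2 .$$

We compare $\widehat\omega$, $\Lambda$, $\Omega$, $\omega_{\mathcal G}$, and $\omega$ in that order.

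**Lemma S1.** Let $Z^\pm$ be independent Poisson variables with means $\mu(1\pm\theta)/2$. Put $N=Z^++Z^-$ and $\Xi=\{(Z^+-Z^-)^2-N\}/N$. Then $E\Xi=(\mu-1+e^{-\mu})\theta^2$, and

$$\log Ee^{s(\Xi-E\Xi)}\le36s^2(1+\mu\theta^2)\qquad(|s|\le1/8).$$

*Proof.* Given $N\ge1$, write $Z^+-Z^-=N\theta+\sqrt N\,G$, where $G$ is a normalized sum of independent centered signs. Then $E(G^2\mid N)=1-\theta^2$. With $W=(N-1)_+$,

$$\Xi=\theta^2W+2\theta\sqrt N\,G+\{G^2-E(G^2\mid N)\}.$$

Since $\Xi=W=0$ when $N=0$, and $EW=\mu-1+e^{-\mu}$, the mean follows.

Hoeffding's lemma gives $E(e^{vG}\mid N)\le e^{v^2/2}$, and hence $E(G^{2k}\mid N)\le2^{k+1}k!$. Expanding the exponential gives $E[e^{v\{G^2-E(G^2\mid N)\}}\mid N]\le e^{16v^2}$ for $|v|\le1/4$. By the Cauchy–Schwarz inequality,

$$E\{e^{s(\Xi-\theta^2W)}\mid N\}\le e^{4s^2\theta^2N+32s^2}\le e^{4s^2\theta^2W+36s^2}.$$

With $v=(s+4s^2)\theta^2$, it follows that

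$$Ee^{s(\Xi-E\Xi)}\le e^{36s^2+4s^2\mu\theta^2}\,Ee^{v(W-EW)}.$$

Let $N'$ be an independent copy of $N$. Because $W$ is a 1-Lipschitz function of $N$, symmetrization gives

$$Ee^{v(W-EW)}\le E\cosh\{v(N-N')\}=e^{2\mu(\cosh v-1)}\le e^{2\mu v^2}\le e^{5s^2\mu\theta^2}.\qquad\square$$

**Lemma S2.** For any distribution of $(X,Y)$, any grid, and $\tau=\tau(\mathcal G,t)$,

$$P\big(|\widehat\omega-\Lambda|>\tau+3\sqrt{\tau\Omega}\big)\le6e^{-t}.$$

*Proof.* Condition on which half-cell, if any, contains each observation. The labels are then independent, with law $\eta_k^\pm$ in $I_k^\pm$. Extend the labels in each half to an infinite iid sequence. Let $Q_k^\circ$ be the statistic in (3) computed from the first $R_k^\pm$ terms, whether or not they were observed. Its class counts are independent Poisson variables, so Lemma S1 applies to each class and $EQ_k^\circ=\lambda_k\le2m_k$.

If $m_k=0$, then $Q_k=\lambda_k=0$. Otherwise $Q_k=Q_k^\circ$, except on an event where $Q_k=0$. That event has probability at most $2P\{\mathrm{Poisson}(m_k)\ge2m_k\}\le2e^{-3m_k/8}$. For $|s|\le1/16$, using $m_k\ge4\log n$,

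$$Ee^{s(Q_k-\lambda_k)}\le e^{36s^2(L+m_k\Delta_k)}+2e^{-m_k/4}\le(1+2/n)\,e^{36s^2(L+m_k\Delta_k)}.$$

The $Q_k$ are conditionally independent, and at most $n/2$ cells have $m_k>0$. Put $b=\max_kb_k$ and $v=L\sum_kb_k^2+b\Omega$. Then $Ee^{s(\widehat\omega-\Lambda)}\le e^{1+36s^2v}$ for $|s|\le1/(16b)$.

Chernoff's bound with $|s|=\min\{\sqrt{t/(36v)},1/(16b)\}$ gives $|\widehat\omega-\Lambda|\le12\sqrt{vt}+16bt$, except with probability $2e^{1-t}$. By (4), this bound is at most $\tau+3\sqrt{\tau\Omega}$. $\square$

### S2. Bias

Throughout this section A1–A3 hold. For a cell $I$ of width $h$ that meets $\mathcal X$, let $\underline\psi_\ell$ and $o_\ell$ be the infimum and the oscillation of $\psi_\ell$ on $I\cap\mathcal X$.

When both halves have positive probability, put $D_\ell=\sqrt{\eta_\ell^+}-\sqrt{\eta_\ell^-}$, so that $|D_\ell|\le o_\ell$. Direct calculation and the Cauchy–Schwarz inequality give

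$$(\eta_\ell^++\eta_\ell^-)\theta_\ell^2=2D_\ell^2-\frac{D_\ell^4}{\eta_\ell^++\eta_\ell^-}\le2o_\ell^2,\qquad
\sum_\ell o_\ell^2\le h^2\sup_{I\cap\mathcal X}\|\psi'\|^2\le M^2h^2. \tag{S.1}$$

**Lemma S3.** If $0<B\le1/h$, there are $G_\ell\ge0$ such that

$$o_\ell\le Bh\,\underline\psi_\ell+G_\ell,\qquad\sum_\ell G_\ell^2\le Ch^2e^{-B/(2M)}.$$

*Proof.* Let $G_\ell=2\int_{I\cap\mathcal X}|\psi_\ell'|\,1\{|u_\ell|>B\}$. Since $\psi_\ell'=u_\ell\psi_\ell/2$, we have $2o_\ell\le Bh(\underline\psi_\ell+o_\ell)+G_\ell$. This gives the first claim. Also,

$$\sum_\ell G_\ell^2\le h\int_{I\cap\mathcal X}\sum_\ell\eta_\ell u_\ell^2\,1\{|u_\ell|>B\}.$$

Now use A2 and $z^21\{z>B\}\le Ce^{z/M}e^{-B/(2M)}$. $\square$

**Lemma S4.** We have $0\le\Omega-\Lambda\le CKL\log^2n/n$. With probability at least $1-2e^{-t}$,

$$|\Omega-\omega_{\mathcal G}|\le\epsilon\,\omega_{\mathcal G}+C_\epsilon(t+K\log n)/n .$$

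*Proof.* By definition, $\Omega-\Lambda=\sum_kb_k\sum_\ell(1-e^{-\mu_{k\ell}})\theta_{k\ell}^2$. Take $B=2M\log n$. If $Bh_k>1$, the inner sum is at most $L\le LB^2h_k^2$. Otherwise, (S.1), Lemma S3, and $2\underline\psi_\ell^2\le\eta_{k\ell}^++\eta_{k\ell}^-$ give

$$\min(1,\mu_{k\ell})\,\theta_{k\ell}^2\le2B^2h_k^2+4m_kG_\ell^2 .$$

Here $m_k\le n$ and $\sum_\ell G_\ell^2\le Ch_k^2/n$. In both cases the inner sum is at most $CLh_k^2\log^2n$, which proves the first claim.

Next put $F_k=16\Delta_k/h_k^2$, which is at most $32M^2$ by (S.1). Up to an error $CK\log n/n$ from the cells with $m_k=0$, $\Omega$ equals

$$\min_{\sigma\in\{-,+\}^K}\frac1n\sum_kF_kN_k^{\sigma_k}.$$

For fixed $\sigma$, the expression being minimized is an average of iid variables in $[0,32M^2]$. Its mean is $e_\sigma=\sum_kF_kw_k^{\sigma_k}$. By Bernstein's inequality it lies within $\epsilon e_\sigma+C_\epsilon(t+K)/n$ of $e_\sigma$, except with probability $2e^{-t-K}$. Take a union bound over $\sigma$, and note that $\min_\sigma e_\sigma=\omega_{\mathcal G}$. $\square$

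**Lemma S5.** Let $\mathcal G=\mathcal G(U,V,T)$, with $h_{\max}=\max_kh_k\le\epsilon/M$. Then

$$|\omega_{\mathcal G}-\omega|\le C\epsilon\,\omega+C_\epsilon\Big\{\sum_kw_kh_k^{2\beta}+h_{\max}^r+P\Big(X\notin\bigcup_kI_k\Big)\Big\}.$$

*Proof.* The region outside the grid is covered by the last term, since $\mathbb F_x\le2M^2$. Cells with $w_k=0$ contribute nothing. For the other cells, put

$$\mathrm{err}_k=\Big|16\min(w_k^-,w_k^+)\frac{\Delta_k}{h_k^2}-\int_{I_k}\mathbb F_xf(x)\,dx\Big|.$$

By (S.1),

$$\mathrm{err}_k\le16\,w_k\sup_{I_k\cap\mathcal X}\|\psi'\|^2. \tag{S.2}$$

Choose an open interval $\tilde I_k\subset\mathcal X$ of length $H_k=h_k/\epsilon\le1/M$ that contains the interior of $I_k\cap\mathcal X$. Each point belongs to at most $C/\epsilon$ of these intervals. This is because $H_k\le1$ and the widths are constant within each unit interval. Call the cell *flat* if $\sup_{\tilde I_k}f\le(1+\epsilon)\inf_{\tilde I_k}f$.

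*Step 1: cells that are not flat.* Since $f'=0$ almost everywhere on $\{f=0\}$, such a cell satisfies

$$\int_{\tilde I_k}|S|f=\int_{\tilde I_k}|f'|\ge\frac\epsilon2\sup_{\tilde I_k}f\ge\frac{\epsilon^2}{2h_k}P(X\in\tilde I_k).$$

Hölder's inequality gives $w_k\le P(X\in\tilde I_k)\le(2h_k/\epsilon^2)^r\int_{\tilde I_k}|S|^rf$. By A1, the overlap bound, and (S.2), these cells have total error at most $C_\epsilon h_{\max}^r$.

*Step 2: variation of $\psi'$ on a flat cell.* Here $f>0$ on $\tilde I_k$. By A3, $\psi'$ is within $MH_k^\beta$ of a vector polynomial $\Pi$ of degree less than $\lceil\beta\rceil$ on that interval. Equivalence of norms on polynomials, applied to each coordinate and summed, gives

$$\sup_{\tilde I_k}\|\Pi\|^2+H_k^2\sup_{\tilde I_k}\|\Pi'\|^2\le\frac C{H_k}\int_{\tilde I_k}\|\Pi\|^2 .$$

Put $A_k=(H_k^{-1}\int_{\tilde I_k}\|\psi'\|^2)^{1/2}+H_k^\beta/\epsilon$. For $x,x'\in I_k\cap\mathcal X$ we obtain

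$$\|\psi'(x)\|\le CA_k,\qquad\|\psi'(x)-\psi'(x')\|\le C\epsilon A_k. \tag{S.3}$$

Flatness gives $w_k\le2h_k\inf_{\tilde I_k}f$, and therefore

$$w_kA_k^2\le C\epsilon\int_{\tilde I_k}\mathbb F_xf(x)\,dx+C_\epsilon w_kh_k^{2\beta}. \tag{S.4}$$

At most two flat cells are not contained in $\mathcal X$. By (S.2)–(S.4), each has error at most $C\epsilon\omega+C_\epsilon w_kh_k^{2\beta}$.

*Step 3: flat cells contained in $\mathcal X$.* Drop the index $k$. Let $\bar\psi^\pm$ be the unweighted averages of $\psi$ over $I^\pm$, and put $\bar D=\bar\psi^+-\bar\psi^-$. Then $|\bar D_\ell|\le o_\ell$.

First consider a class with $o_\ell\le\epsilon\underline\psi_\ell$. Flatness gives $|E(\psi_\ell\mid I^\pm)-\bar\psi_\ell^\pm|\le\epsilon o_\ell$. Moreover,

$$0\le\sqrt{\eta_\ell^\pm}-E(\psi_\ell\mid I^\pm)\le\frac{\operatorname{var}(\psi_\ell\mid I^\pm)}{\underline\psi_\ell}\le\epsilon o_\ell .$$

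Hence $|D_\ell-\bar D_\ell|\le4\epsilon o_\ell$. The quartic term in (S.1) is at most $\epsilon^2o_\ell^2$. The contribution of this class to $\Delta$ is therefore within $C\epsilon o_\ell^2$ of $2\bar D_\ell^2$.

For any other class, the difference is at most $2o_\ell^2$, and Lemma S3 with $B=\epsilon/(2h)$ gives $o_\ell\le2G_\ell$. Summing over all classes,

$$\big|\Delta-2\|\bar D\|^2\big|\le C\epsilon h^2A^2+Ch^2e^{-\epsilon/(4Mh)}\le C\epsilon h^2A^2+C_\epsilon h^{2+2\beta}.$$

The vector $2\bar D/h$ is a weighted average of $\psi'$ over $I$. Thus (S.3) gives

$$|8\Delta/h^2-\mathbb F_x|\le C\epsilon A^2+C_\epsilon h^{2\beta}\qquad(x\in I).$$

Flatness also gives $(1-\epsilon)w\le2\min(w^-,w^+)\le w$. Consequently $\mathrm{err}_k\le C\epsilon w_kA_k^2+C_\epsilon w_kh_k^{2\beta}$. Sum over $k$, using (S.4) and the overlap bound. $\square$

### S3. Proofs of Theorems 2.1–2.3

*Proof of Theorem 2.1.* Put $\nu=q/(2\beta)$. For a tuned grid, $\log U=\nu\log T+O(1)$, so

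$$K_i\asymp\delta^{-1/r}+\{T/(|i|\vee1)\}^\nu .$$

The cell containing $x$ therefore has $h^{2\beta}\le C\delta(1+|x|)^q$. Also $h_{\max}^r\le\delta$, and the mass outside the grid is at most $P(|X|\ge T/2)\le C\delta$. For small $\delta$, Lemma S5 gives

$$|\omega_{\mathcal G}-\omega|\le C\epsilon\omega+C_\epsilon\delta .$$

For $k=1$ and $k=5$,

$$\sum_iK_i^k\le C\big(T\delta^{-k/r}+T^{k\nu}+T\log T\big)\le C\big(\delta^{-k/r-1/q}+\delta^{-k/(2\beta)}\big).$$

Hence

$$K\le C\delta^{1-a_3},\qquad \sum_kh_k^{-4}=\sum_iK_i^5\le C\delta^{2-2a_2},\qquad \max_kh_k^{-2}\le C\delta^{1-a_1}.$$

By (6), the quantities $\tau(\mathcal G,t)$, $KL\log^2n/n$, and $t/n$ are all at most $C\delta$. Lemmas S2 and S4 now show that, with probability at least $1-8e^{-t}$,

$$|\widehat\omega-\Omega|\le\epsilon\Omega+C_\epsilon\delta,\qquad|\Omega-\omega_{\mathcal G}|\le\epsilon\omega_{\mathcal G}+C_\epsilon\delta .$$

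Combine the three comparisons and rescale $\epsilon$. $\square$

*Proof of Theorem 2.2.* Take $\epsilon=\min\{1/4,\xi/(2+\xi)\}$, $c_1=c_0/(4C_\epsilon)$, and $\delta=c_1n^{-\kappa}$. Let

$$t=\min\{n\delta^{a_1},\,n^2\delta^{2a_2}/L\}\ge c\,\mathcal E_n .$$

If $t<1$, the claims are trivial. Otherwise (7) implies (6) for large $n$. Each $j$ then satisfies

$$|\widehat\omega_j-\omega_j|\le\epsilon\omega_j+c_0n^{-\kappa}/4 \tag{S.5}$$

except with probability $8e^{-t}$. Union bounds give (i) and (ii). For (iii), note that $1+\epsilon\le(1-\epsilon)(1+\xi)$. If (S.5) holds for all $j$, the estimated gap is at least $2(1-\epsilon)c_0n^{-\kappa}-c_0n^{-\kappa}/2>0$. $\square$

*Proof of Theorem 2.3.* If $X_j$ is independent of $Y$, then $\Lambda=\Omega=0$ for every grid. By Lemma S2, $j$ is retained with probability at most $6|\mathfrak G|e^{-t_\alpha}\le\alpha/p$.

For a covariate as in (ii), put $\delta=\delta_n(t_\alpha)$. Since $\omega_j\le2M^2$, a large $C$ forces $\delta$ to be small. Since $\delta\ge n^{-1/a_3}$, the numbers $\delta^{-1/(2\beta)},\delta^{-1/r},\delta^{-1/q}$ are at most $n$. So $\mathfrak G$ contains a tuned grid, and its threshold is $O(\delta)$ by the proof of Theorem 2.1. That theorem with $\epsilon=1/2$ shows that, for $C$ large, $j$ is missed with probability at most $8e^{-t_\alpha}\le\alpha/p$. Sum over $j$. $\square$

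### S4. Proof of Theorem 3.1

Put $\delta=2c_0n^{-\kappa}$ and $t=\log(p/d)$.

*Step 1: a family of alternatives.* Let $Y$ be uniform on $\{1,\ldots,L\}$. For $i\le L'=\lfloor L/2\rfloor$, put $\chi_i(y)=1\{y=2i\}-1\{y=2i-1\}$. We use only the following properties: the $\chi_i$ have disjoint supports and mean zero, $|\chi_i|\le1$, and they share a second moment lying in $[c/L',1/L']$.

Suppose $f$ is a density and $g_1,\ldots,g_K$ are smooth functions with disjoint supports such that

$$|g_k|\le\tfrac12,\qquad\int g_kf=0,\qquad\int g_k^2f=v/K .$$

Write $g=\sum_kg_k$. For signs $\sigma=(\sigma_{ki})$, give $(X,Y)$ the density

$$1+\Gamma_\sigma(x,y),\qquad\Gamma_\sigma(x,y)=\sum_{k,i}\sigma_{ki}\,g_k(x)\chi_i(y),$$

relative to the product of the marginals. Both marginals are unchanged. Writing $E_0$ for expectation under independence,

$$\omega=E_0\frac{(\partial_x\Gamma_\sigma)^2}{1+\Gamma_\sigma}\asymp\int(g')^2f .$$

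For $Y$ itself, or any grouping of its values, the class probabilities have the form $\pi_\ell(1+\sum_k\vartheta_{k\ell}g_k)$ with $|\vartheta_{k\ell}|\le1$. So A2 holds if $g'$ is bounded. Condition A3 holds if all sums $\sum_k\vartheta_kg_k$ with $|\vartheta_k|\le1$ have bounded Hölder norm of order $\beta+1$ on each interval where $f>0$.

*Step 2: reduction to a second moment.* Under $P_0$, let all variables be independent, with each $X_j$ having density $f$. Under $P_j$, draw $\sigma$ uniformly once and give $(X_j,Y)$ the law above, leaving the other covariates independent. With $z=(v/K)E\chi_1^2\le v/(KL')$, the laws of the whole sample satisfy

$$E_0\Big(\frac{dP_j}{dP_0}\Big)^2=E_{\sigma,\sigma'}\Big(1+z\sum_{k,i}\sigma_{ki}\sigma_{ki}'\Big)^n\le\cosh(nz)^{KL'}\le\exp\Big[\min\Big\{nv,\frac{n^2v^2}{2KL'}\Big\}\Big]. \tag{S.6}$$

Some $j$ has $P_0(j\in\check{\mathcal A})\le d/p=e^{-t}$. If the minimum in (S.6) is at most $t/2$, the Cauchy–Schwarz inequality gives $P_j(j\in\check{\mathcal A})\le e^{-t/4}$. The same bound then holds for at least one $\sigma$.

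*Step 3: two constructions.* Fix a smooth odd function $\varphi$ with compact support in $(-1/2,1/2)$, such that $|\varphi|\le1/2$ and $\varphi(x)=x$ for $|x|\le1/4$. Let $w=C_1\delta$, where $C_1$ is a large constant.

(a) *Rapid oscillation.* Take $\mathcal X=(0,1)$. Fix a smooth positive density $f$ on $[0,1]$ that is constant on $[0,1/2]$ but not on $[0,1]$. Put

$$h=w^{1/(2\beta)},\qquad K=\lfloor1/(2h)\rfloor,\qquad g_k(x)=h^{\beta+1}\varphi(x/h-k+1/2).$$

The scaling bounds the required Hölder norms, so A1–A3 hold. We have $\int(g')^2f\asymp w$, and

$$v\asymp\delta^{1+1/\beta},\qquad v^2/K\asymp\delta^{2+5/(2\beta)} .$$

(b) *Narrow peaks in the tail.* Take $\mathcal X=\mathbb R$. Let $\phi$ be the density proportional to $\exp\{-1/(1-16x^2)\}$ on $(-1/4,1/4)$. Its score has all moments. Put $h=w^{1/r}$, $K=\lceil w^{-1/q}/h\rceil$, $x_k=1+kh$, and

$$f(x)=(1-w)\phi(x)+\frac w{Kh}\sum_{k=1}^K\phi\Big(\frac{x-x_k}h\Big),\qquad g_k(x)=h\,\varphi\Big(\frac{x-x_k}h\Big).$$

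Then $E|S|^r\le C(1+wh^{-r})=2C$ and $E|X|^q\le1+w(3+w^{-1/q})^q$, so A1 holds. The derivative $g'$ is bounded. On every interval where $f>0$, each sum $\sum_k\vartheta_kg_k$ is affine with slope at most one in absolute value. So A2–A3 hold. We have $\int(g')^2f=w$, and

$$v\asymp\delta^{1+2/r},\qquad v^2/K\asymp\delta^{2+5/r+1/q}.$$

In both constructions $\int g_kf=0$ by symmetry, and $\omega\ge\delta$ if $C_1$ is large. By (5), one of them makes the minimum in (S.6) at most a constant times $\min\{n\delta^{a_1},n^2\delta^{2a_2}/L\}\asymp\mathcal E_n$. This is at most $t/2$ when the constant in the theorem is large.

If $1/r+1/q\le1/(2\beta)$, construction (a) suffices. Its class densities are bounded above and away from zero and have bounded Hölder norm of order $\beta+1$. They equal $f$ on $[1/2,1]$, so their Fisher informations are bounded away from zero. These are NCL's population conditions. $\square$

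### S5. Proof of Theorem 4.1

*Upper bound.* For large $n$, each slice contains at most $2n_1/L$ of the first $n_1$ responses. A slice of probability above $8/L$ contains one of at most $L$ fixed, consecutive quantile intervals of probability $4/L$. Chernoff's bound for the counts in those intervals gives

$$P(\|\mathcal S\|>8/L)\le Le^{-n_1/(2L)}\le Le^{-n/(6L)}.$$

Outside this event, A4 gives $|\omega_j-\omega_j^{\mathcal S}|\le64M\delta$ for all $j$. The condition on $\kappa$ implies (7). Apply Theorem 2.1 to the remaining observations, conditionally on $\mathcal S$. For small $c_1$ this gives (S.5), with failure probability at most $8e^{-c\mathcal E_n}$ for each $j$. The rest is as in the proof of Theorem 2.2.

*Lower bound.* Repeat Section S4, with its $\delta=2c_0n^{-\kappa}$, taking $Y$ uniform on $[0,1]$, $L'=\lceil\delta^{-1/\zeta}\rceil$, and $\chi_i(y)=\varphi(L'y-i+1/2)$. These functions have the properties listed in Step 1. Only the bound on the slicing error remains to be checked.

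The conditional score $u=\partial_x\Gamma_\sigma/(1+\Gamma_\sigma)$ satisfies $|u|\le C|g'(x)|$ and $|\partial_yu|\le CL'|g'(x)|$. The score of the sliced response is $E(u\mid X,Y^{\mathcal S})$. Therefore

$$0\le\omega-\omega^{\mathcal S}=E\operatorname{var}(u\mid X,Y^{\mathcal S})\le C\delta\min(1,L'\|\mathcal S\|)^2\le C\delta(L'\|\mathcal S\|)^\zeta\le C'\|\mathcal S\|^\zeta.\qquad\square$$

### S6. Proofs for Section 3.2

*Normalization.* Assume NCL's conditions on an interval, so that $S$ is bounded and Lipschitz. Fix a small $h$ and cut the line into cells of width $h$. Summing over the cells contained in the sample range, define

$$\widetilde{\mathbb J}=\sum_k\frac{N_k^-+N_k^+}n\Big\{\frac2h\log\frac{N_k^+\vee1}{N_k^-\vee1}\Big\}^2 .$$

For a cell inside the support, $(2/h)\log(w_k^+/w_k^-)$ lies between the extreme values of $S$ on that cell. By Hoeffding's inequality, all half-cell frequencies are within $h^3$ of their probabilities, except with probability $C_he^{-c_hn}$. On that event at most two cells inside the support are omitted, and $\widetilde{\mathbb J}=\mathbb J_X+O(h)$.

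Choose $h$ small in terms of $\epsilon$. Since $\mathbb J_X$ is bounded away from zero, $\widehat\omega/\widetilde{\mathbb J}$ satisfies Theorem 2.1 with $\omega^*$ in place of $\omega$, after adding $C_he^{-c_hn}$ to the failure probability.

*Proof of Proposition 3.2.* Let $k$ and $\Phi$ be the standard normal density and distribution function. Put $h=n^{-\gamma}$, $k_h=h^{-1}k(\cdot/h)$, and $f_h=f*k_h$. On $[0,1]$, $f_h$ is bounded away from zero, and integration by parts gives

$$f_h'(x)=f(0)k_h(x)-f(1)k_h(1-x)+O(1).$$

Also $f_h(hz)\to f(0)\Phi(z)$, and similarly at the other endpoint. Dominated convergence gives

$$h\,E(f_h'/f_h)^2(X)\to c_*\{f(0)+f(1)\},\qquad c_*=\int_0^\infty(k/\Phi)^2 .$$

The corresponding sample average has variance $O\{1/(nh)\}$.

The empirical distribution function has uniform error $O_P(n^{-1/2})$. Integration by parts then gives $\sup|\widehat f-f_h|=O_P(n^{-1/2}h^{-1})$ and $\sup|\widehat f'-f_h'|=O_P(n^{-1/2}h^{-2})$. Hence

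$$\sqrt h\,\sup_{[0,1]}|\widehat f'/\widehat f-f_h'/f_h|=O_P\{(nh^3)^{-1/2}\}=o_P(1).$$

It follows that $h\widehat{\mathbb J}_X\to c_*\{f(0)+f(1)\}$ in probability. The same argument applies within each class, where the bandwidth is asymptotic to $L^\gamma h$. Since $f=L^{-1}\sum_\ell f_\ell$, we obtain $h\widehat{\mathbb J}_{X|Y}\to L^{-\gamma}c_*\{f(0)+f(1)\}$. Taking the ratio completes the proof. $\square$
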